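\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[colorlinks,linkcolor=purple,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bmu}{\bar\mu}
\newcommand{\alg}{\texttt{SKOR}}
\newcommand{\soar}{\texttt{SOAR}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\Leader}{\textsc{Leader}}
\newcommand{\Race}{\textsc{Race}}
\newcommand{\Screen}{\textsc{Screen}}

\title{\bfseries The Price of Finding a Good Source:\\ Tight Regret for Bandits under Heterogeneous Noise}
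\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed bandits with means in $[0,\bmu]$, in which every pull is observed through one of $M$ sources of unknown noise variance, chosen by the learner. Anand, Luo and Saha introduced this problem. Their algorithm competes with the quietest source up to logarithmic factors, tuning parameters, and an additive cost that includes $KM\bmu$ and a fourth power of the noise range.
We propose Signs and KnockOuts for Regret minimization (\alg), which takes only $K$, $M$ and the horizon $T$ as input and needs only finite variances. If $\sigma^*=\sigma_{(1)}\le\dots\le\sigma_{(M)}$ are the sorted standard deviations, its expected regret is
\[
O\big(\sigma^*\sqrt{KT}+\Gamma+K\bmu\log\log T\big),\qquad
\Gamma=\max_{1\le t\le\min\{M,T\}}\min\big\{\bmu t,\ \sigma_{(\lceil M/t\rceil)}\sqrt{Kt}\big\},
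\]
with no hidden logarithms. The same algorithm has instance-dependent regret $O(\sum_i(\Delta_i+\sigma^{*2}/\Delta_i)\log T)$ plus the same additive cost. The quantity $\Gamma$ never exceeds $\sqrt{K\sum_j\sigma_j^2}$ and can be smaller by a factor of order $\sqrt M$.
We complement this with two lower bounds. For \emph{every} list of variances, regret of order $\min\{\bmu T,\ \sigma^*\sqrt{KT}+\Gamma+K\bmu\}$ is unavoidable. The remaining factor $\log\log T$ cannot be removed in general, even when one source is noiseless.
\end{abstract}

\section{Introduction}
A bandit learner often has a choice of who reports the outcome of an action: an annotator, a sensor, or a laboratory. This choice leaves the mean reward unchanged, but it controls how fast the learner can tell arms apart. Anand, Luo and Saha \cite{als} modeled it by $M$ sources with unknown variances and asked whether a learner can perform as if it knew the quietest one. We determine what this costs.

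\paragraph{Related Work.}
The closest work, and the only one we know on this model, is \cite{als}. For noise bounded by $\bar\eta$ and tuning parameters $c^*,\nu$, its main theorem gives the algorithm \soar\ the high-probability worst-case bound
\begin{equation}\label{eq:soar}
\tilde O\Big((\sigma^*+c^*)\sqrt{KT}+KM\bmu+\frac{M\bar\eta^4\bmu}{c^{*4}}+\frac{M\bar\eta^4\bmu}{\nu}+\frac{K\bar\eta^2\bmu}{c^{*2}}\Big).
\end{equation}
It also gives an instance-dependent bound with leading term $\sum_i(\sigma^*+\gamma)^2/\Delta_i$, the same additive terms, and one further term that depends on the slack $\gamma$ and on fourth moments. No lower bound is proved there. Table~\ref{tab} compares these guarantees with ours.

Choosing among unbiased estimators of unknown variance was treated as a bandit problem in \cite{neufeld}, with squared error as the objective. In heteroscedastic bandits (see \cite{zhao26} and its references) the variances are imposed on the learner. When noise laws may differ between arms, not knowing their scale has a price \cite{hadiji,genalti}. In the model of \cite{als} the law depends only on the source, and we rely on this throughout.

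Several of our tools are borrowed. Knockout tournaments whose matches lengthen from level to level appear in \cite{feige,falahatgar,leucci}. Selecting an arm by a quantile was studied in \cite{szorenyi}, and guarantees holding for all top fractions at once in \cite{zhao23}. Finding a leader and then testing every arm against it is the design of \cite{karnin}. Confidence levels tied to the budget come from \cite{moss,auerortner,ocucb}, and Lemma~\ref{lem:race} has the shape of Lattimore's bound \cite{ocucb} for noise of known sub-Gaussian scale. Lemma~\ref{lem:duel} is a simple relative of the inequality of Alon and Yuster \cite{alon}. Our lower bounds build on the changes of measure in \cite{lai,acfs}.

\begin{table}[h]
\caption{Worst-case guarantees. The lower bound is capped at $\bmu T$.}\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
 & \textit{Noise; extra inputs} & \textit{Leading term} & \textit{Additive cost}\\
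\midrule
\soar\ \cite{als} & bounded; $\bar\eta,c^*,\nu$ & $\tilde O((\sigma^*+c^*)\sqrt{KT})$ & $\tilde O(KM\bmu+M\bar\eta^4\bmu/c^{*4}+\cdots)$\\
Theorem~\ref{thm:main} & finite variance; none & $O(\sigma^*\sqrt{KT})$ & $O(\Gamma+K\bmu\log\log T)$\\
Theorem~\ref{thm:lb} & bounded; all variances & $\Omega(\sigma^*\sqrt{KT})$ & $\Omega(\Gamma+K\bmu)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Baselines.}
Sampling sources uniformly pays for their average variance forever. Identifying the best source first is expensive when the variances are close. \soar\ avoids both failures, but it estimates every variance to accuracy $c^{*2}$ before it starts on the arms. For $\bmu=\bar\eta=1$, the bound \eqref{eq:soar} is therefore at least of order $M^{1/5}(KT)^{2/5}$ for every $c^*$, even if a noiseless source exists.

\paragraph{Unresolved Questions.}
\begin{itemize}[nosep]
\item[(Q1)] Can the oracle rate be reached without tuning and without preprocessing?
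\item[(Q2)] How does the unavoidable additive cost depend on the variances?
\end{itemize}

\paragraph{Overview.}
In $t$ rounds a learner can try at most $t$ sources, so it cannot expect one better than the source of rank $M/t$. A tournament finds a source of about that quality in $O(t)$ rounds. We show that the tournament can be combined with learning the arms at only a constant-factor loss.

\paragraph{Problem Statement (Informal).}
In each round the learner names an arm and a source, and sees the arm's mean plus the source's noise. It is charged for the arm only.

\paragraph{Our contributions.}
\begin{enumerate}[leftmargin=15pt,nosep]
\item \textbf{Algorithm design.} \alg\ compares arms through paired differences and sources through quantiles. It never estimates a variance (Sections~\ref{sec:warm} and~\ref{sec:alg}).
\item \textbf{Upper bounds.} We improve both bounds of the main theorem of \cite{als}, in expectation (Theorem~\ref{thm:main}) and with high probability (Theorem~\ref{thm:hp}).
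\item \textbf{Lower bounds.} The worst-case bound is tight for every list of variances, apart from the factor $\log\log T$ on $K\bmu$ (Theorem~\ref{thm:lb}). That factor is needed for some lists (Theorem~\ref{thm:loglog}).
\end{enumerate}

\section{Problem Setting}\label{sec:setting}
\textbf{Useful Notation.} We write $[n]=\{1,\dots,n\}$ and $\sgn(0)=0$. The letters $C,c$ denote positive universal constants that may change between occurrences.

There are $K\ge2$ arms, $M\ge1$ sources and $T\ge K$ rounds. In round $t$ the learner picks $(i_t,j_t)$ and observes $X_t=\mu_{i_t}+\varepsilon_t$, where $\varepsilon_t$ is a fresh draw from a law $\mathcal D(j_t)$.

\begin{assumption}\label{ass}
All $\mu_i$ lie in $[0,\bmu]$. Each $\mathcal D(j)$ has mean zero and finite variance $\sigma_j^2$.
\end{assumption}

This is the model of \cite{als} without the bound on the noise. For the upper bounds we number the arms so that $\mu_1\ge\dots\ge\mu_K$; the learner does not know this order. Let $\Delta_i=\mu_1-\mu_i$ and $\Reg_T=\E\sum_{t\le T}\Delta_{i_t}$. Sums over arms omit those with $\Delta_i=0$ whenever $\Delta_i$ appears in a denominator.

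\paragraph{The Price of Source Selection.}
Sort the standard deviations as $\sigma^*=\sigma_{(1)}\le\dots\le\sigma_{(M)}$. For integers $t\ge1$ define
\[
\sigma_{[t]}=\sigma_{(\lceil M/t\rceil)},\qquad
\psi(s,t)=\min\{\bmu t,\ s\sqrt{Kt}\},\qquad
\Gamma=\max_{1\le t\le\min\{M,T\}}\psi(\sigma_{[t]},t).
\]
At least a fraction $1/t$ of the sources have $\sigma_j\le\sigma_{[t]}$, and less than a fraction $1/t$ have $\sigma_j<\sigma_{[t]}$. The sequence $\sigma_{[t]}$ is nonincreasing and equals $\sigma^*$ for $t\ge M$. We also put $\ell_T=\log\log(16T/K)\ge1$.

\section{Warm-Up: Duels, Tournaments and Thinning}\label{sec:warm}
This section introduces three tools. Their proofs are in Appendix~\ref{app:warm}.

\subsection{Duels and Probes}
A \emph{duel} of arm $i$ against arm $i'$ through source $j$ pulls each of them once with that source. The difference of the observations is $\mu_i-\mu_{i'}+Z_j$, where $Z_j$ is the difference of two independent draws from $\mathcal D(j)$. The \emph{score} of $i$ is the sign of this difference. The \emph{spread} of the source is $s_j=\min\{s:\P(|Z_j|\le s)\ge1/2\}$.

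\begin{lemma}[Advantage in a Duel]\label{lem:duel}
For $x>0$ we have $\E\sgn(x+Z_j)\ge g(x):=\dfrac{x}{8(x+s_j)}$. Also $g(\lambda x)\ge\lambda g(x)$ for $\lambda\in(0,1]$.
\end{lemma}

A \emph{$q$-probe} of source $j$ plays $q$ duels of one arm against itself and returns the largest absolute difference. Its law does not depend on the arm.

\subsection{Knockout Tournaments}
A knockout on a list of $2^H$ entrants has levels $h=1,\dots,H$. At each level the remaining entrants meet in consecutive pairs, and the winners advance. Put
\[
w_h=10(h+4)^5,\qquad p_h=\tfrac12-\tfrac1{h+4},
\]
and note that $\sum_h2^{-h}w_h<\infty$. We use two kinds of knockout.

\paragraph{$\Search(n,q,a)$.} Draw $2^H\in[n,2n)$ sources independently and uniformly. In a match at level $h$, take $w_h$ fresh $q$-probes of each contestant, all on arm $a$. The statistic of a contestant is the least $y\ge0$ such that at most a fraction $(p_{h-1}+p_h)/2$ of its probes exceed $y$. The smaller statistic wins, with ties going to the first contestant.

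\begin{lemma}[Source Search]\label{lem:search}
$\Search(n,q,a)$ makes at most $Cnq$ pulls. For every integer $t\ge1$, with probability at least $1-(8t/n)^4$, it returns a source $J$ whose $q$-probe exceeds $3\sqrt q\,\sigma_{[t]}$ with probability at most $1/2$. For $q=1$ this says $s_J\le3\sigma_{[t]}$.
\end{lemma}

\paragraph{$\Leader(A,n,j)$.} List each arm of $A$ once or twice, so that the list has length $2^H\in[|A|,2|A|)$. A match at level $h$ consists of $nw_h$ duels through $j$. The higher total score wins, and a fair coin breaks ties.

For a nonempty set $A$ of arms, define its average gap and the reciprocal rank of arm $i$:
\[
D(A)=\frac1{|A|}\sum_{i\in A}\Delta_i,\qquad
Y_i(A)=\frac{1}{|A\cap[i]|}\ \text{ if } i\in A,\qquad Y_i(A)=0\ \text{ otherwise}.
\]

\begin{lemma}[Leader Selection]\label{lem:leader}
$\Leader(A,n,j)$ makes at most $Cn|A|$ pulls and has expected regret at most $Cn|A|D(A)$. Its output $a$ satisfies $\E\Delta_a\le2D(A)$. If $1\in A$, then $\P(\Delta_a>x)\le2e^{-5ng(x)^2}$ for all $x>0$.
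\end{lemma}

\subsection{Monotone Thinning}
All our eliminations have one form. Each arm of a set $A$ passes or fails a test, and the \emph{survivors} $A'$ are the arms that pass. If no arm passes, we set $A'=A$.

\begin{lemma}[Thinning]\label{lem:thin}
Suppose the arms $i\in A$ pass independently, with probabilities $\pi_i$ nonincreasing in $i$. Then $\E Y_i(A')\le Y_i(A)$ for all $i$, and $\E D(A')\le D(A)$. If $1\in A$, then also $\E[D(A')\ind{1\notin A'}]\le2(1-\pi_1)D(A)$.
\end{lemma}

\section{Main Algorithm: Signs and KnockOuts for Regret minimization (\alg)}\label{sec:alg}
\alg\ runs in epochs. Each epoch searches for a source and then uses it in a race among the arms. Occasionally a screening step first sets aside the arms that are clearly bad.

\paragraph{Racing the Arms.} Algorithm~\ref{alg:race} works with a single source and does not know its spread. To state its guarantee, let $\phi(v,z)=v\log(1+z/v)$ and $\phi(0,z)=0$. This function is nondecreasing and concave in each argument, is homogeneous of degree one, and satisfies $\phi(v,z)\le\sqrt{vz}$.

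\begin{algorithm}[h]
\caption{$\Race(S,j,N)$, for $N\ge K$}\label{alg:race}
\begin{algorithmic}[1]
\STATE $A_0\gets S$
\FOR{phases $l=0,1,\dots$}
\STATE $n_l\gets2^l$, \quad $W_l\gets n_l|A_l|$, \quad $a_l\gets\Leader(A_l,n_l,j)$
\STATE Each $i\in A_l$, including $a_l$, plays $n_l$ fresh duels against $a_l$ through $j$. It passes if its total score is at least $-\sqrt{2n_l\log(8N/W_l)}$.
\STATE Let $A_{l+1}$ be the survivors. Stop if $W_0+\dots+W_l\ge N$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Regret of \Race]\label{lem:race}
$\Race(S,j,N)$ makes between $N$ and $CN$ pulls. If $1\in S$, its expected regret is at most
\[
C\sum_i\Big[\phi\big(s_j^2/\Delta_i,\ N\Delta_iY_i(S)\big)+\Delta_i\log\big(1+NY_i(S)\big)\Big].
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:race}.\end{proof}

\paragraph{Screening Out Bad Arms.} The last term in Lemma~\ref{lem:race} would add a logarithm in every epoch. The routine $\Screen(a,u)$ removes most of it, in three steps.
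\begin{enumerate}[nosep]
\item Set $j=\Search(Ku^4,u^2,a)$.
\item Let $\theta$ be the smallest of $u$ fresh $u^2$-probes of $j$, taken on arm $a$.
\item Each $i\in[K]$ plays $13$ duels against $a$ through $j$. It passes if, in at least one duel, the observation of $a$ exceeds its own by at most $\theta$. Return the survivors.
\end{enumerate}

\paragraph{The Schedule.} Put
\[
b=\max\big\{0,\lceil\log_2(\min\{M,T\}/K)\rceil\big\},\qquad B=K2^b,\qquad k^*=\lceil\log_2(T/K)\rceil.
\]
Epoch $m$ has budget $N_m=K2^{k_m}$, where $k_0=0$ and
\begin{equation}\label{eq:sched}
k_m=\min\big\{k^*,\ k_{m-1}+\max\{1,k_{m-1}-b\}\big\}.
\end{equation}
The last epoch is the first one with $k_m=k^*$. Thus the budgets double until they reach $B$. We call the epochs with $k_m>b$ \emph{late}. In these, $k_m-b$ takes the values $1,2,4,\dots$, except that the last value may be cut short. For $L\in\{1,2,4,\dots\}$, \emph{block} $L$ consists of the epochs with $L\le k_m<2L$.

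\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K,M,T$. Play stops after round $T$.
\STATE \textbf{Epoch 0:} pull each arm once through source $1$. These pulls count as the race of epoch $0$.
\FOR{epochs $m=1,2,\dots$}
\STATE Let the \emph{anchor} $a$ be the arm of a uniformly random pull among the first $N_{m-1}$ pulls of the previous race.
\STATE If $m$ is the first epoch of its block $L$, set $S\gets\Screen(a,2^{\lfloor L/12\rfloor})$.
\STATE $J_m\gets\Search(N_{m-1},1,a)$
\STATE Run $\Race(S,J_m,N_m)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Main Ideas of \alg:} All probes are taken on the anchor. Searching for sources therefore costs a constant multiple of the regret of the previous race. Early mistakes are not permanent, because each screening starts from all $K$ arms and each race starts from all of $S$.

\section{Regret Analysis of \alg}\label{sec:reg}

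\begin{theorem}[Main Result: Regret Analysis of \alg]\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} satisfies both
\begin{align}
\Reg_T&\le C\Big(\sum_i\Big(\Delta_i+\frac{\sigma^{*2}}{\Delta_i}\Big)\log\frac{2T}K+\Gamma+K\bmu\,\ell_T\Big),\label{eq:gap}\\
\Reg_T&\le C\big(\sigma^*\sqrt{KT}+\Gamma+K\bmu\,\ell_T\big).\label{eq:wc}
\end{align}
\end{theorem}

\begin{proof}[Proof Sketch]
An epoch with budget $N\le B$ finds a source of spread about $\sigma_{[N]}$, and so costs about $\Gamma$ at most. Adding this estimate over epochs would lose a factor $\log M$. Lemma~\ref{lem:race} avoids the loss because it tracks ranks. The cost of the $i$-th best arm decays geometrically on both sides of one critical epoch, and totals $O((\Gamma+K\bmu)/\sqrt{Ki})$. This sums over $i$ to $O(\Gamma+K\bmu)$. The late epochs give the oracle terms, and each of the $O(\ell_T)$ screenings costs $O(K\bmu)$. The full proof is in Appendix~\ref{app:main}.
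\end{proof}

\begin{remark}[Implications of Theorem~\ref{thm:main}]\label{rem:impl}\leavevmode\normalfont
\begin{enumerate}[leftmargin=15pt,nosep]
\item \textbf{Size of $\Gamma$.} Clearly $\Gamma\le M\bmu$. For $t\le M$ we have $t(M-t+1)\ge M$, so at least $t$ sources have $\sigma_j\ge\sigma_{[t]}$. Hence $\Gamma\le\sqrt{K\sum_j\sigma_j^2}$.
\item \textbf{The sum of variances is not the price.} The abstract of \cite{als} describes a cost of $\sqrt{K\sum_j\sigma_j^2}$ as unavoidable. This does not hold for every list of variances. If $\sigma_j^2=(j-1)/M$, that cost is $\sqrt{K(M-1)/2}$. But $\sigma_{[t]}^2<1/t$, so $\Gamma\le\sqrt K$.
\item \textbf{Comparison with \soar.} The slacks $c^*$ and $\gamma$ and all dependence on $\bar\eta$, $\nu$ and fourth moments have disappeared. The term $KM\bmu$ is replaced by $\Gamma+K\bmu\ell_T$. The term $\sum_i\Delta_i\log(2T/K)$ is already dominated by the cost $K\bmu(\bar\eta/c^*)^2\log T$ of \soar, whose theorem assumes $c^*\le\sigma_j\le\bar\eta$ for some $j$. For $\bmu=\bar\eta=1$ and $\sigma^*=0$, the bound $M^{1/5}(KT)^{2/5}$ improves to $\sqrt{KM}+K\ell_T$.
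\end{enumerate}
\end{remark}

The bounds of \cite{als} hold with high probability. A simpler variant of our algorithm gives that form of guarantee.

\begin{theorem}[High-Probability Regret]\label{thm:hp}
Let $\delta\in(0,1)$ and $\Lambda=\lceil4\log(2T/\delta)\rceil$. There is an algorithm with input $(K,M,T,\delta)$ such that, under Assumption~\ref{ass} and with probability at least $1-\delta$,
\[
\sum_{t\le T}\Delta_{i_t}\le C\min\Big\{\Lambda\sum_i\frac{\sigma^{*2}}{\Delta_i},\ \sigma^*\sqrt{\Lambda KT}\Big\}+C\Lambda^4(\Gamma+K\bmu).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:hp}.\end{proof}

\section{Lower Bounds}\label{sec:lb}
In this section the learner may know all the noise laws. It does not know which source label carries which law. The proofs are in Appendix~\ref{app:lb}.

\begin{theorem}[Every List of Variances]\label{thm:lb}
Fix $K$, $T\ge K$, $\bmu$ and any $\sigma_1,\dots,\sigma_M\ge0$. There are mean-zero laws with these standard deviations, the $j$-th supported in $[-3\sigma_j,3\sigma_j]$, with the following property. For every algorithm, some labeling of the sources and some means in $[0,\bmu]$ give
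\[
\Reg_T\ge c\min\big\{\bmu T,\ \sigma^*\sqrt{KT}+\Gamma+K\bmu\big\}.
\]
\end{theorem}

Hence \alg\ is minimax optimal up to a universal constant for each list of variances with $\sigma^*\sqrt{KT}+\Gamma\ge K\bmu\ell_T$. Outside this range a new effect appears. A source that has looked noiseless may later turn out to make rare large errors, and the arms rejected on its evidence must then be checked again.

\begin{theorem}[The Iterated Logarithm Is Necessary]\label{thm:loglog}
Let $L\ge3$ be an integer with $M\ge2^L$ and $T\ge K^{4^L}$. There are $M$ mean-zero laws on $[-\bmu,\bmu]$, with $\sigma^*=0$ and $\Gamma\le\bmu$, such that every algorithm has $\Reg_T\ge K\bmu L/400$ for some labeling and some means in $[0,\bmu]$.
\end{theorem}

\begin{corollary}[Minimax Rate for Bounded Noise]\label{cor}
Let $\sigma\in[0,1]$ and $M\ge\log T\ge(\log K)^2$. Over instances with means in $[0,1]$, noise in $[-1,1]$ and $\sigma^*\le\sigma$, the minimax regret is
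\[
\Theta\big(\sigma\sqrt{KT}+\sqrt{K\min\{M,T\}}+K\ell_T\big).
\]
\end{corollary}

\section{Discussion}
The cost of not knowing the best source is governed by the quantiles $\sigma_{[t]}$ of the noise levels, and one untuned algorithm pays no more than this cost plus $O(K\bmu\ell_T)$. The results are theoretical. The universal constants are large, and we make no claim about empirical performance.

\paragraph{Future Scope.}
Our lower bounds concern the worst case over means, and we do not identify the best constant in front of $\log T$ in \eqref{eq:gap}. For a given list of variances, we determine the coefficient of $K\bmu$ only up to the factor $\ell_T$. It is also open what happens when the shape of a source's noise may depend on the arm.

\newpage
\appendix
\section*{\centering Supplementary: The Price of Finding a Good Source}

\section{Proofs Related to the Warm-Up}\label{app:warm}

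\subsection{Proof of Lemma~\ref{lem:duel}}
Write $Z=Z_j$ and $s=s_j$. Since $Z$ is symmetric,
\[
\E\sgn(x+Z)=\P(Z>-x)-\P(Z>x)\ge\P(|Z|<x).
\]
By Fubini's theorem, some interval $[y-s,y+s]$ has $\mathcal D(j)$-mass at least $1/2$. Cover it by $r=\lfloor2s/x\rfloor+1$ disjoint half-open intervals of length $x$. By Cauchy--Schwarz, two independent draws fall in the same one with probability at least $1/(4r)$. Thus $\P(|Z|<x)\ge x/(4(x+2s))\ge g(x)$. The last claim follows from the formula for $g$. \qed

\subsection{Proof of Lemma~\ref{lem:search}}
The number of pulls is $4q\sum_h2^{H-h}w_h\le Cnq$. Fix $y=3\sqrt q\,\sigma_{[t]}$. Call a source \emph{$h$-good} if its $q$-probe exceeds $y$ with probability at most $p_h$. By Chebyshev's inequality and a union bound, every source with $\sigma_j\le\sigma_{[t]}$ is $0$-good, since $2/9\le p_0$.

\paragraph{One match.} Suppose a contestant at level $h$ is $(h-1)$-good. The winner can fail to be $h$-good only if the opponent is not $h$-good and wins. In that case the first contestant's statistic exceeds $y$, or the opponent's is at most $y$. Either event requires an empirical frequency to deviate from its mean by at least $(p_h-p_{h-1})/2\ge1/(2(h+4)^2)$. By Hoeffding's inequality, the total probability is at most
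\begin{equation}\label{eq:match}
\delta_h=2\exp\big(-w_h/(2(h+4)^4)\big)=2e^{-5(h+4)}\le2^{-6h-1}.
\end{equation}

\paragraph{The recursion.} Let $\beta_h$ be the probability that the winner of a level-$h$ match is not $h$-good, with $\beta_0$ referring to an entrant. The two contestants of a match are independent and identically distributed. Hence
\[
\beta_0\le1-1/t,\qquad \beta_h\le\beta_{h-1}^2+\delta_h(1-\beta_{h-1}^2).
\]
Put $z_0=1/(4t)$ and $z_h=2(1-2^{-h-1})z_{h-1}$. We show by induction that $\beta_h\le(1+z_h)^{-4}$. The case $h=0$ follows from $(1+z)^{-4}\ge1-4z$.

For $h\ge1$ let $z=2z_{h-1}$, so that $1+z\le2^h$. The induction hypothesis gives $\beta_{h-1}^2\le(1+z)^{-4}$, and so $\beta_h\le(1+z)^{-4}+4z\delta_h$. On the other hand, by convexity,
\[
(1+z_h)^{-4}\ge(1+z)^{-4}+4\cdot2^{-h-1}z(1+z)^{-5}\ge(1+z)^{-4}+4z\,2^{-6h-1}.
\]
This completes the induction. Since $\prod_{h\ge1}(1-2^{-h-1})\ge1/2$, we get $z_H\ge n/(8t)$. As $p_H<1/2$, the lemma follows. \qed

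\subsection{Proof of Lemma~\ref{lem:leader}}
The pull count follows as above. By symmetry of $Z_j$, the better arm wins a match with probability at least $1/2$. So the expected sum of the gaps of the remaining entrants at least halves at each level. It starts at no more than $2|A|D(A)$. The expected regret is therefore at most $\sum_hnw_h2^{2-h}|A|D(A)$, and $\E\Delta_a\le2^{1-H}|A|D(A)\le2D(A)$.

Now follow the path from an entry of arm $1$ to the final. We have $\sum_h1/(h(h+1))\le1$. So if $\Delta_a>x$, then at some level $h$ the arm on this path loses to one whose mean is lower by more than $x/(h(h+1))$. By Lemma~\ref{lem:duel} and Hoeffding's inequality, this has conditional probability at most
\[
\exp\Big(-\frac{nw_hg(x)^2}{2h^2(h+1)^2}\Big)\le\rho^h,\qquad \rho=e^{-5ng(x)^2}.
\]
Finally, $\min\{1,\sum_{h\ge1}\rho^h\}\le2\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:thin}}
Let $P$ be the set of arms that pass. For nonempty $U\subseteq A$ and $i\in U$, put $\omega_i=\E[\ind{i\in P}/|P\cap U|]$, with $0/0=0$. These weights sum to $\P(P\cap U\neq\emptyset)$. They are nonincreasing in $i$, because for $i<i'$ in $U$,
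\[
\omega_i-\omega_{i'}=(\pi_i-\pi_{i'})\,\E\frac1{1+|(P\cap U)\setminus\{i,i'\}|}\ge0.
\]
For $i\in A$, take $U=A\cap[i]$. Then $\omega_i$ is the smallest weight, so
\[
\E Y_i(A')=\omega_i+\frac{\P(P=\emptyset)}{|U|}\le\frac{\P(P\cap U\ne\emptyset)+\P(P=\emptyset)}{|U|}\le Y_i(A).
\]
For any $U$, the gaps are nondecreasing, so Chebyshev's sum inequality gives
\[
\sum_{i\in U}\omega_i\Delta_i\le\P(P\cap U\ne\emptyset)D(U).
\]
With $U=A$ this yields $\E D(A')\le D(A)$. For the last claim, $1\notin A'$ means that arm $1$ fails and some arm of $U=A\setminus\{1\}$ passes. By independence, the expectation is at most $(1-\pi_1)D(U)\le2(1-\pi_1)D(A)$. \qed

\section{Proof of Lemma~\ref{lem:race}}\label{app:race}
We have $W_0\le N$ and $W_{l+1}\le2W_l$. So every executed phase has $W_l\le2N$, and $N\le\sum_lW_l\le3N$. This gives the pull count. For phases that are not executed, set $W_l=0$ and $A_{l+1}=A_l$. Let $\mathcal F_l$ be the history before phase $l$.

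Given the leader, the tests of a phase are independent, and better arms are at least as likely to pass. By Lemma~\ref{lem:thin}, $D(A_l)$ and $Y_i(A_l)$ are nonnegative supermartingales. For any nonnegative supermartingale $(V_l)$ and any $r$,
\begin{equation}\label{eq:super}
\E\Big[\sum_{l\ge r}W_lV_l\Bigm|\mathcal F_r\Big]\le3NV_r.
\end{equation}
Indeed, $\sum_{r\le l<k}W_lV_l+(3N-\sum_{r\le l<k}W_l)V_k$ is a supermartingale in $k\ge r$.

\paragraph{Losing the best arm.} By Lemma~\ref{lem:leader}, phase $l$ has conditional expected regret at most $CW_lD(A_l)$. If $1\in A_l$, Hoeffding's inequality shows that arm $1$ fails with probability at most $W_l/(8N)\le1/4$, whatever the leader is.

If arm $1$ is removed in phase $l$, then by \eqref{eq:super} the remaining expected regret is at most $CND(A_{l+1})$. By the last claim of Lemma~\ref{lem:thin}, this event contributes at most $CW_lD(A_l)$ given $\mathcal F_l$. Hence the total expected regret is at most
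\[
C\sum_l\E\big[\ind{1\in A_l}W_lD(A_l)\big]=C\sum_i\Delta_iU_i,
\qquad U_i=\sum_ln_l\,\P(\mathcal E_l),
\]
where $\mathcal E_l=\{W_l>0,\ 1\in A_l,\ i\in A_l\}$.

\paragraph{Bounding $U_i$.} Fix $i\in S$ with $\Delta_i>0$, and write $y=Y_i(S)$ and $g=g(\Delta_i)$. In an executed phase, $n_l\ind{i\in A_l}\le W_lY_i(A_l)$. So \eqref{eq:super} gives
\begin{equation}\label{eq:U1}
U_i\le3Ny.
\end{equation}
For a second bound, write $n=n_l$. The event $\mathcal E_{l+1}$ requires $\mathcal E_l$ together with one of the following four events.
\begin{enumerate}[nosep]
\item No arm passes. This has probability at most $\P(\mathcal E_l)/4$.
\item $\Delta_{a_l}>\Delta_i/2$. By Lemma~\ref{lem:leader}, this has probability at most $2e^{-5ng^2/4}$.
\item $\sqrt{2n\log(8N/W_l)}>ng/4$. Then $Y_i(A_l)\ge1/|A_l|>\frac n{8N}e^{ng^2/32}$. By Markov's inequality, this has probability at most $(8Ny/n)e^{-ng^2/32}$.
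\item Neither 2 nor 3 occurs, and $i$ passes. Each duel then has expected score at most $-g/2$, so this has probability at most $e^{-ng^2/32}$.
\end{enumerate}
Multiply by $n_{l+1}=2n_l$ and sum over $l$. Since $U_i$ is finite, we obtain
\[
U_i\le1+\tfrac12U_i+2\sum_l\min\big\{n_l,\ (3n_l+8Ny)e^{-n_lg^2/32}\big\}.
\]
Split the sum at $n^\circ=32g^{-2}\log(e+Nyg^2)$. The terms with $n_l\le n^\circ$ total at most $2n^\circ$. The others total at most $Cg^{-2}+CNy/(e+Nyg^2)\le Cg^{-2}$. Thus $U_i\le Cg^{-2}\log(e+Nyg^2)$. Using \eqref{eq:U1} when $Nyg^2\le1$, we get $U_i\le C\phi(g^{-2},Ny)$ in all cases.

Finally, $g^{-2}\le128(1+s_j^2/\Delta_i^2)$, and $\phi$ is subadditive in its first argument. Therefore
\[
\Delta_iU_i\le C\big[\Delta_i\log(1+Ny)+\phi(s_j^2/\Delta_i,N\Delta_iy)\big].\tag*{\qed}
\]

\section{Regret Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The last race has budget at least $T$, so it suffices to bound the regret of all epochs run to completion. Put $R=2\Gamma+K\bmu$. Either $B=K$ or $B<2\min\{M,T\}$, and $\psi(s,2t)\le2\psi(s,t)$. Hence
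\begin{equation}\label{eq:R}
\psi(\sigma_{[t]},t)\le R\qquad\text{for all } t\le B.
\end{equation}
If a late epoch exists, then $B<T$, so $B\ge M$ and $\sigma_{[B]}=\sigma^*$.

\paragraph{Step 1: Decomposition.}
Let $r_m$ be the expected regret of the race of epoch $m$, so that $r_0\le K\bmu$. The anchor of epoch $m$ satisfies $\E\Delta_a\le r_{m-1}/N_{m-1}$.

Let $m$ be the first epoch of block $L$, and let $u=2^{\lfloor L/12\rfloor}$. By \eqref{eq:sched}, $k_{m-1}\ge(L-1)/2$. Since $12$ does not divide $L$, we get
\begin{equation}\label{eq:u}
Ku^6\le N_{m-1},\qquad\text{and also}\qquad 2^{2L}\le Cu^{24}.
\end{equation}
So the probes of any epoch $m$ use at most $CN_{m-1}$ pulls of the anchor, and cost at most $Cr_{m-1}$. The remaining pulls of a screening cost at most $26K\bmu$, and there are at most $C\ell_T$ blocks. Therefore
\begin{equation}\label{eq:dec}
\Reg_T\le C\sum_{m\ge1}r_m+CK\bmu\ell_T.
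\end{equation}
Define
\[
F(s,N)=\sum_i\phi\Big(\frac{s^2}{\Delta_i},\frac{N\Delta_i}i\Big),\qquad G(s,N)=\min\{\bmu N,F(s,N)\}.
\]
Then $F(s,N)\le\sum_is\sqrt{N/i}\le2s\sqrt{KN}$. Both functions are nondecreasing in each argument. For $\lambda\ge1$ we have $G(\lambda s,N)\le\lambda^2G(s,N)$ and $G(s,\lambda N)\le\lambda G(s,N)$.

Given $a$, $j$ and $\theta$, the tests in \Screen\ satisfy the hypothesis of Lemma~\ref{lem:thin}. So $\E Y_i(S)\le1/i$. The source $J_m$ is independent of $S$, because the law of a probe does not depend on the anchor. Condition on $J_m$ and apply Lemma~\ref{lem:race}, Jensen's inequality, and the trivial bound $C\bmu N_m$. This gives $r_m\le C(x_m+y_m)$, where
\[
x_m=\E\,G(s_{J_m},N_m),\qquad
y_m=\E\sum_i\Delta_i\log\big(1+N_mY_i(S)\big)+\bmu N_m\P(1\notin S).
\]

\paragraph{Step 2: Errors of the search.}
Let $X=\sum_{m\ge1}x_m$ and $G_k=G(\sigma_{[K2^k]},K2^k)$. Fix $m$ and put $f=\min\{k_{m-1},b\}$. Split according to the position of $s_{J_m}$ among the values $3\sigma_{[K2^k]}$, $0\le k\le f$. Lemma~\ref{lem:search} gives
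\[
x_m\le9G(\sigma_{[K2^f]},N_m)+C\sum_{k<f}2^{k_m-k}\,2^{-4(k_{m-1}-k)}G_k+CK\bmu\,2^{k_m-4k_{m-1}}.
\]
For $0\le k\le f$, \eqref{eq:sched} implies $k_m-k\le2(k_{m-1}-k)+1$. So the coefficients above are at most $2\cdot4^{-(k_{m-1}-k)}$ and $2\cdot4^{-k_{m-1}}$, and they are summable over $m$. The first term is at most $9F(\sigma^*,N_m)$ if $m$ is late, and at most $18G_{k_{m-1}}$ otherwise. Hence
\begin{equation}\label{eq:X}
X\le C\Big(K\bmu+\sum_{k=0}^bG_k+\sum_{m\text{ late}}F(\sigma^*,N_m)\Big).
\end{equation}

\paragraph{Step 3: The doubling epochs.}
We show that $\sum_{k\le b}G_k\le CR$. Write $N=K2^k$. The terms with $\bmu N\le R$ total at most $2R$. For the others, \eqref{eq:R} gives $\sigma_{[N]}^2\le R^2/(KN)$. Put $\rho_i=R/\sqrt{Ki}$ and $z=N\Delta_i/(i\rho_i)$. Then $\sigma_{[N]}^2/\Delta_i\le\rho_i/z$, so the contribution of arm $i$ to $G_k$ is at most
\[
\phi(\rho_i/z,\ \rho_iz)=\rho_i\,\frac{\log(1+z^2)}z.
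\]
As $k$ varies, $z$ runs through a geometric progression of ratio $2$. These contributions therefore sum to at most $C\rho_i$. Finally, $\sum_i\rho_i\le2R$.

\paragraph{Step 4: The late epochs.}
The budgets at least double and are less than $2T$, so the last sum in \eqref{eq:X} is at most $C\sigma^*\sqrt{KT}$.

For an instance-dependent bound we may assume $\sigma^*>0$. Fix $i$ and put $v=\sigma^{*2}/\Delta_i$, $z=B\Delta_i^2/(i\sigma^{*2})$ and $d_m=k_m-b\ge1$. Arm $i$ contributes $v\log(1+2^{d_m}z)$ in epoch $m$.
\begin{itemize}[nosep]
\item Epochs with $2^{d_m}\ge z$ contribute at most $2vd_m$ each, and at most $Cvk^*$ in total.
\item Other epochs exist only if $z>2$, which forces $i\le\bmu^2B/\sigma^{*2}$. There are at most $\log_2z$ of them. They contribute at most $v\log_2(z)\log(1+z^2)\le Cv\sqrt z=C\sigma^*\sqrt{B/i}$.
\end{itemize}
Summed over $i\le\min\{K,\bmu^2B/\sigma^{*2}\}$, the second kind totals at most $C\psi(\sigma^*,B)\le CR$. We conclude that
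\begin{equation}\label{eq:X2}
X\le CR+C\min\Big\{\sigma^*\sqrt{KT},\ \sum_i\frac{\sigma^{*2}}{\Delta_i}\log\frac{2T}K\Big\}.
\end{equation}

\paragraph{Step 5: Screening.}
Fix block $L$, with its $u$, its screening anchor $a$ and its threshold $\theta$. Let $m$ be any epoch of the block.

If arm $1$ fails, then all $13$ absolute noise differences in its duels exceed all $u^2$ absolute differences of one of the $u$ probes. By exchangeability,
\[
\P(\text{arm $1$ fails})\le u\binom{u^2+13}{13}^{-1}\le Cu^{-25}.
\]
By \eqref{eq:u}, it follows that $\bmu N_m\P(1\notin S)\le CK\bmu/u$. Jensen's inequality and $\log(1+N_m/i)\le k_m+\log(1+K/i)$ now give the crude bound
\begin{equation}\label{eq:crude}
y_m\le k_m\sum_i\Delta_i+CK\bmu.
\end{equation}

For a finer bound, call an arm \emph{lucky} if one of its $13$ absolute noise differences exceeds $\theta$. By exchangeability again, this has probability at most $13u/(u^2+1)\le13/u$. An arm that passes without being lucky has $\Delta_i\le\Delta_a+2\theta$. The ranks of the arms within $S$ are distinct, so
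\[
\sum_i\log^2\big(1+N_mY_i(S)\big)\le\sum_{r\le K}\log^2(1+N_m/r)\le CKL^2.
\]
Apply Cauchy--Schwarz separately to the lucky arms and to the others. The event that no arm passes has probability at most $Cu^{-25}$. We obtain
\begin{equation}\label{eq:y}
y_m\le CL\Big(K\,\E\Delta_a+K\,\E\min\{\bmu,\theta\}+K\bmu u^{-1/2}\Big).
\end{equation}

Let $m_0$ be the first epoch of the block. By \eqref{eq:u}, and by \eqref{eq:crude} for the preceding epoch (or $r_0\le K\bmu$),
\[
K\,\E\Delta_a\le u^{-6}r_{m_0-1}\le Cu^{-6}(X+LK\bmu).
\]
Next put $t=Ku^3$, which is less than $T$ by \eqref{eq:u}. By Lemma~\ref{lem:search}, $\theta\le3u\sigma_{[t]}$ except with probability at most $(8/u)^4+2^{-u}$. Also $K\min\{\bmu,u\sigma_{[t]}\}\le u^{-1/2}\psi(\sigma_{[t]},t)$. Substitute these estimates into \eqref{eq:y}, and use $L\le Cu$ and the fact that the block has at most $L$ epochs:
\begin{equation}\label{eq:block}
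\sum_{m\in\text{block }L}y_m\le CL^2u^{-1/2}\big(X+K\bmu+\psi(\sigma_{[t]},t)\big).
\end{equation}
The factors $L^2u^{-1/2}$ have a bounded sum over $L=1,2,4,\dots$.

\paragraph{Putting it all together.}
For every $t\le T$ we have $\psi(\sigma_{[t]},t)\le R+\sigma^*\sqrt{KT}$. This is \eqref{eq:R} if $t\le B$, and otherwise $t>M$. So \eqref{eq:dec}, \eqref{eq:X2} and \eqref{eq:block} prove \eqref{eq:wc}.

For \eqref{eq:gap}, the blocks with $Ku^3\le B$ contribute at most $C(X+R)$, by \eqref{eq:R} and \eqref{eq:block}. In any other block $b<L/4$, so all its epochs are late and have $k_m-b\in(3L/4,2L)$. Except in the last epoch, $k_m-b$ is a power of two, so such a block has at most two epochs. By \eqref{eq:crude}, these blocks contribute at most $Ck^*\sum_i\Delta_i+CK\bmu\ell_T$. Since $k^*\le C\log(2T/K)$, this proves \eqref{eq:gap}. \qed

\subsection{Proof of Theorem~\ref{thm:hp}}\label{app:hp}
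\paragraph{The algorithm.} Stage $0$ is one sweep that pulls each arm once. Stage $k=1,\dots,b+1$ has $N=K2^k$ and two parts.
\begin{enumerate}[nosep]
\item Run \Search\ with $n=N\Lambda$, $q=1$, and $\Lambda w_h$ in place of $w_h$. Choose the arm of each probe by cycling through the list of pulls made in the sweeps of stage $k-1$.
\item Make all arms active. A \emph{sweep} pulls each active arm once through the selected source. After $n$ sweeps, arm $i$ fails if some active $i'$ has $\sum\sgn(X_{i'}-X_i)>\sqrt{2n\Lambda}$, the sum being over these sweeps. The survivors stay active.
\end{enumerate}
For $k\le b$, the stage ends with the first sweep that brings its sweep pulls to at least $N$. Stage $b+1$ continues until round $T$.

\paragraph{The good event.} In a given stage, some entrant has $\sigma_j\le\sigma_{[N]}$ except with probability $e^{-\Lambda}$. Follow the path of the first such entrant. As in \eqref{eq:match}, goodness is lost along this path with probability at most $\sum_h2e^{-5(h+4)\Lambda}\le e^{-\Lambda}$. Otherwise the selected source has spread $s\le3\sigma_{[N]}$.

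Given the source, draw the noise of all sweeps in advance. For each $i$ and $n\le T$, the total score of arm $1$ against $i$ is within $\sqrt{2n\Lambda}$ of its mean except with probability $2e^{-\Lambda}$. The total failure probability is at most $(b+1)(2+2KT)e^{-\Lambda}\le\delta$.

\paragraph{The regret.} On the good event arm $1$ never fails. An arm $i$ with $\Delta_i>0$ that survives $n$ sweeps has $ng(\Delta_i)\le2\sqrt{2n\Lambda}$. So it is pulled $n_i\le C\Lambda(1+s^2/\Delta_i^2)$ times in the sweeps of the stage. If $\Delta_i\le s$, then also $n_i\Delta_i\le Cs\sqrt{\Lambda n_i}$. By Cauchy--Schwarz, sweeps with $N'$ pulls in total cost at most
\[
C\Lambda K\bmu+C\min\Big\{\bmu N',\ s\sqrt{\Lambda KN'},\ \Lambda\sum_i\frac{s^2}{\Delta_i}\Big\}.
\]
For $k\le b$ we have $N'\le2N$, so by \eqref{eq:R} this is at most $C\Lambda R$. The next search repeats each of these pulls at most $C\Lambda^2$ times, and $b+1\le C\Lambda$. Thus everything before the sweeps of stage $b+1$ costs at most $C\Lambda^4R$. Those last sweeps are reached only if $B<T$. In that case $s\le3\sigma^*$ and $N'\le T$, which gives the claim. \qed

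\section{Proofs of the Lower Bounds}\label{app:lb}
In this appendix the arms are not sorted, and $n_i(t)$ is the number of pulls of arm $i$ in the first $t$ rounds. The sources receive their labels uniformly at random. A lower bound on the average regret then holds for some fixed labeling.

\subsection{Proof of Theorem~\ref{thm:lb}}
Let the noise of source $j$ be $\sqrt7\sigma_j\xi$, where $\xi$ has density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$ and hence variance $1/7$. For $\sigma_j>0$, the noise density $f$ satisfies $\|(\sqrt f)'\|_2^2=5/(14\sigma_j^2)$. Its Hellinger affinity with a shift by $\Delta$ is therefore
\[
\int\sqrt{f(x)f(x-\Delta)}\,dx=1-\tfrac12\big\|\sqrt f-\sqrt{f(\cdot-\Delta)}\big\|_2^2\ge1-\frac{\Delta^2}{2\sigma_j^2}.
\]
Fix $2\le t\le T$. Put $\tau=\lfloor t/2\rfloor$ and $n=\lfloor3\tau/(2K)\rfloor\le t/K$. Under $\P_0$ all means are zero. Under $\P_i$ the mean of arm $i$ is raised to $\Delta$. At most $2K/3$ arms can have $n_i(\tau)>n$, so for any assignment of sources,
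\begin{equation}\label{eq:third}
\frac1K\sum_i\P_0(n_i(\tau)\le n)\ge\frac13.
\end{equation}
On the event $n_i(\tau)\le n$, the regret under $\P_i$ is at least $\Delta\tau/4$.

\paragraph{The term $K\bmu$.} Take $t=K$ and $\Delta=\bmu$. Then $n=0$, and the event $n_i(\tau)=0$ has the same probability under $\P_0$ and $\P_i$. So the average regret is at least $cK\bmu$.

\paragraph{The terms $\psi(\sigma_{[t]},t)$.} Let $\sigma=\sigma_{[t]}>0$ and $\Delta=\min\{\bmu,\frac16\sigma\sqrt{K/t}\}$. Generate the labeling as follows: draw a uniform ordering of the sources, and give its $r$-th entry to the $r$-th distinct label queried. With probability at least $1-\tau/t\ge1/2$, none of the first $\tau$ entries has standard deviation below $\sigma$. Condition on such an ordering.

Stop the transcript after round $\tau$, or just before the $(n+1)$-th observation of arm $i$ if that comes first. Along any history, the conditional laws under $\P_0$ and $\P_i$ differ in at most $n$ steps. Each of these steps has affinity at least $1-h$, where $h=\Delta^2/(2\sigma^2)$. By backward induction, the stopped transcripts have affinity at least $1-nh$. Their total variation distance is then at most $\sqrt{2nh}\le1/6$.

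By \eqref{eq:third}, the average of $\P_i(n_i(\tau)\le n)$ over $i$ is at least $1/6$. The average regret is thus at least $\Delta\tau/48\ge c\,\psi(\sigma_{[t]},t)$.

The case $t=1$ is covered by the term $K\bmu$. Taking $t=T$, and then the $t$ that attains $\Gamma$, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:loglog}}
\paragraph{The sources.} Put $t_0=0$ and, for $l\in[L]$, put $t_l=K^{2^{L+l}}\le T$ and $\pi_l=t_l^{-2}$. Give each source a level in $[L+1]$, so that exactly $M_l=\lfloor M/2^{l-1}\rfloor\ge1$ sources have level at least $l$. A source of level $l\le L$ has noise $\bmu$ or $-\bmu$ with probability $\pi_l$ each, and noise $0$ otherwise. Level $L+1$ is noiseless, so $\sigma^*=0$.

If $\sigma_{[t]}$ belongs to level $l\le L$, then $M/t>M_{l+1}\ge M/2^{l+1}$. Hence $Kt\sigma_{[t]}^2\le K2^{l+2}\pi_l\bmu^2\le\bmu^2$, which shows that $\Gamma\le\bmu$.

\paragraph{The means.} Under $\P_0$, arm $1$ has mean $\bmu/2$ and all other arms have mean $0$. If $\E_0n_i(t_L)>L/100$ for all $i\ge2$, the regret under $\P_0$ is at least $K\bmu L/400$, and we are done. Otherwise fix $i\ge2$ with $\E_0n_i(t_L)\le L/100$. Let $\P_i$ be obtained from $\P_0$ by raising the mean of arm $i$ to $\bmu$. All laws below are joint laws of the labeling and the first $t_L$ rounds.

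\paragraph{A muted environment.} Say that round $s$ lies in \emph{window} $w$ if $t_{w-1}<s\le t_w$. Define $\mathbb Q$ like $\P_0$, except that the noise is set to zero in two cases: on the first $L$ pulls of arm $i$, and whenever the level of the source is at least the current window. Since $t_1\ge2^{16}$ and $t_1\ge L$, the natural coupling of $\mathbb Q$ and $\P_0$ fails with probability at most
\begin{equation}\label{eq:couple}
2L\pi_1+\sum_w2t_w\pi_w\le6/t_1\le1/100.
\end{equation}
Therefore $\E_{\mathbb Q}\min\{n_i(t_L),L\}\le L/50$.

Under $\mathbb Q$, all sources of level at least $w$ behave identically up to round $t_w$. So, given the transcript and the levels of the sources below level $w$, the remaining levels are still uniformly arranged. Consequently, given the past and the learner's current choice, the level $v$ of the source chosen in window $w$ satisfies $\mathbb Q(v\ge w+d)\le M_{w+d}/M_w\le2^{-d}$ for $d\ge1$, where $M_l=0$ for $l>L+1$. In particular, $(v-w)_+$ has conditional mean at most $1$.

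\paragraph{A time with little evidence.} Consider one of the first $L$ pulls of arm $i$, made in window $w$ with a source of level $v$. Let it charge $\min\{1,2^{v-l}\}$ to each $l\in\{w,\dots,L\}$. Its total charge is at most $(v-w)_++2$, which has conditional mean at most $3$. Let $C_l$ be the total charge received by $l$. Then $\sum_l\E_{\mathbb Q}C_l\le3L/50$, so some $l\in[L]$ has $\E_{\mathbb Q}C_l\le3/50$. For this $l$, Markov's inequality shows that the event
\[
\mathcal A=\{n_i(t_l)<L,\ C_l\le1/4\}
\]
has $\mathbb Q(\mathcal A)\ge1-1/50-12/50\ge1/2$. This event is determined by the labeling and the first $t_l$ rounds.

\paragraph{Change of measure.} We bound from below, on $\mathcal A$, the likelihood ratio of $\P_i$ to $\mathbb Q$ over the first $t_l$ rounds. Under $\mathbb Q$, each pull of arm $i$ in these rounds returns $0$, and on $\mathcal A$ its source has level $v<l$. Under $\P_i$ that observation has probability $\pi_v=t_l^{-2\cdot2^{v-l}}$. These pulls together contribute $t_l^{-2C_l}\ge t_l^{-1/2}$.

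The muted pulls of other arms contribute at least $1-\sum_w2t_w\pi_w\ge1/2$, by \eqref{eq:couple}. All other pulls contribute $1$. Hence $\P_i(\mathcal A)\ge t_l^{-1/2}/4$.

On $\mathcal A$, the regret under $\P_i$ is at least $(t_l-L)\bmu/2\ge t_l\bmu/4$. The expected regret is thus at least $\bmu\sqrt{t_l}/16\ge\bmu K^{2^L}/16\ge K\bmu L/16$. \qed

\subsection{Proof of Corollary~\ref{cor}}
The upper bound is \eqref{eq:wc}, because $\Gamma\le\sqrt{K\min\{M,T\}}$ when all $\sigma_j\le1$.

For the lower bound, apply Theorem~\ref{thm:lb} with one standard deviation equal to $\sigma/3$ and the others equal to $1/3$. Then $\sigma_{[t]}=1/3$ for $t<M$, so $\Gamma+K\ge c\sqrt{K\min\{M,T\}}$. Each of $\sigma\sqrt{KT}$, $\sqrt{K\min\{M,T\}}$ and $K$ is at most $T$. So the minimax regret is at least a constant times their sum.

Finally, take $L=\lfloor\min\{\log_2M,\ \log_4\log_KT\}\rfloor$. The hypotheses give $M\ge\log T$ and $\log_KT\ge\sqrt{\log T}$, so $L\ge\lfloor c\log\log T\rfloor$. If $L\ge3$, Theorem~\ref{thm:loglog} gives the term $K\ell_T$. Otherwise $T$ is bounded by a universal constant, and $K\ell_T\le CK$. \qed

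\end{document}
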